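\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Definition}[Lemma]{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{\noindent\emph{Proof:} }

\begin{document}

\title{On the undecidability of the worst-case performance of maximal scheduling with hypergraph interference models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
It is shown that no algorithm can decide, given a $3$-uniform conflict hypergraph and an integer $c$, whether the throughput of maximal scheduling is within a factor $c$ of optimal. Throughput is measured by rate stability, in the worst case over all maximal schedulers and all arrival sequences with long-run rates. For conflict graphs the exact factor is the interference degree. For hypergraphs the interference degree is an upper bound, and it follows that every rational upper bound computed by an algorithm is inexact on infinitely many hypergraphs.
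\end{abstract}

\bigskip
\noindent\textbf{Index terms} --- hypergraph interference models, wireless networks, maximal scheduling, interference degree, admission control, rate stability, undecidability

\tableofcontents

\section{Introduction}

A maximal scheduler activates backlogged links until no further link can be added without a conflict. When interference is described by a conflict graph, the throughput lost by this rule is known exactly: Chaporkar, Kar, Luo and Sarkar \cite{CKLS} showed that the worst-case factor is the interference degree of the graph. For conflict hypergraphs, Li and Negi \cite{LN} gave a local sufficient condition for stability. Ganesan \cite{G1} defined the interference degree $\sigma(H)$ of a hypergraph $H$ and proved that it is the exact worst-case factor of that condition. Hence $\sigma(H)$ bounds the loss of the scheduler itself. One may hope that better weights, nonlinear conditions or nonlocal information would turn this bound into an exact formula, as in the graph case.

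In the present work, it is shown that there is no such formula, even if every hyperedge has three links. Let $\gamma(H)$ be the worst-case factor for rate stability, over all maximal schedulers and all arrival sequences with long-run rates. From any instance of Post's correspondence problem we construct a $3$-uniform hypergraph $H$ and an integer $c$ such that $\gamma(H)=c$ if the instance has no solution, and $\gamma(H)>c$ if it has one (Theorem~\ref{thm:main}). Thus, passing from conflicts among two links to conflicts among three replaces a combinatorial formula by an undecidable problem. The same hypergraphs show that no algorithm recognizes exactly the rate vectors which every maximal scheduler supports.

\section{System Model}

A conflict hypergraph $H=(L,\mathcal{E})$ consists of a finite set $L$ of links and the family $\mathcal{E}$ of minimal sets of links that may not transmit together. It is $3$-uniform if all these hyperedges have size $3$. A set $J\subseteq L$ containing no hyperedge is independent. Such a set \emph{blocks} a link $\ell\notin J$ if $J\cup\{\ell\}$ is not independent. The convex hull of the characteristic vectors of the independent sets is denoted by $P_I$; it is the throughput region of an optimal scheduler.

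The traffic model is the single-hop model used in \cite{CKLS}, \cite{LN}, \cite{LN2}, stated for individual sample paths. Time is slotted, and each link has a queue with a finite initial backlog. A bounded number of packets arrive at the start of each slot. The arrivals have \emph{rate} $\lambda$ if, for each $\ell$, the number of packets reaching $\ell$ in the first $t$ slots is $\lambda_\ell t+o(t)$. In each slot a maximal independent subset of the backlogged links is chosen, and each of its links sends one packet. A \emph{run} consists of the initial backlog, the arrivals and these choices. It is \emph{stable} if the vector $Q(t)$ of queue lengths satisfies $Q(t)/t\to0$.

\begin{Definition}
Let $\Lambda(H)$ be the set of vectors $\lambda\ge0$ such that every run with rate $\lambda$ is stable. The worst-case performance of maximal scheduling on $H$ is
$$\gamma(H)=\inf\{c>0: c^{-1}P_I\subseteq\Lambda(H)\}.$$
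\end{Definition}

In this notation, $\gamma=\sigma$ for graphs \cite{CKLS}, and $\gamma\le\sigma$ for hypergraphs by \cite[Theorem 1]{LN} and \cite[Theorem 8]{G1}. Neither fact is used in the proofs below. The sets $c^{-1}P_I$ shrink as $c$ grows, so one unstable run with rate in $c^{-1}P_I$ proves that $\gamma(H)\ge c$.

Inequalities between vectors are componentwise, $\one$ is the all-ones vector, and $a^-=\max\{-a,0\}$. The next lemma is the usual passage to a fluid limit (cf.\ \cite{DP}).

\begin{Lemma}\label{lem:fluid}
Suppose $\lambda\notin\Lambda(H)$, where $\lambda\ge0$. Then there is a Lipschitz function $q:[0,1]\to\mathbb{R}_{\ge0}^L$ with $q(0)=0$ and $q(1)\ne0$, and for almost every $t$ a probability distribution $\mu_t$ on the independent sets, such that
\begin{enumerate}
\item[(a)] $\dot q_\ell(t)=\lambda_\ell-\mu_t\{J:\ell\in J\}$ for all $\ell$;
\item[(b)] if $q_\ell(t)>0$, then every $J$ with $\mu_t(J)>0$ contains or blocks $\ell$.
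\end{enumerate}
\end{Lemma}

\pf Take an unstable run, and integers $t_n\to\infty$ for which $\|Q(t_n)\|/t_n$ is bounded away from zero. Let $T_J(t)$ be the time for which $J$ is scheduled during $[0,t]$. The functions $T_J(t_nt)/t_n$ are $1$-Lipschitz, so along a subsequence they converge uniformly on $[0,1]$ to nondecreasing functions $\theta_J$ with sum $t$. Then $Q_\ell(\lfloor t_nt\rfloor)/t_n$ converges uniformly to $q_\ell(t)=\lambda_\ell t-\sum_{J\ni\ell}\theta_J(t)$. Taking $\mu_t(J)=\dot\theta_J(t)$ gives (a). If $q_\ell(t)>0$, then for some $\delta>0$ and all large $n$ the link $\ell$ is backlogged between times $t_n(t-\delta)$ and $t_n(t+\delta)$. By maximality, $\theta_J$ is constant near $t$ unless $J$ contains or blocks $\ell$.
\qed

\medskip
Two facts about a nonnegative Lipschitz function on $[0,1]$ will be used without mention. Its derivative vanishes at almost all of its zeros. If it starts at zero and has nonpositive derivative almost everywhere that it is positive, then it is identically zero.

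\section{A family of conflict hypergraphs}

In this section the hypergraphs are constructed. The closest earlier results are of two kinds. In the hypergraph model, computing $\sigma(H)$ is NP-hard \cite{G2}, and for a single batch of demands the row test can be far from optimal even when every maximal schedule is optimal \cite{G3}. In queueing theory, Gamarnik and Katz proved that stability is undecidable for multiclass networks under a given buffer priority policy \cite{GK1} and for the Skorokhod problem \cite{GK2}, with the initial state as part of the input. The present problem gives a reduction less to work with. Packets are never routed from one queue to another, the scheduler is not prescribed, and the rates range over all of $c^{-1}P_I$.

The algebraic part of the construction adapts classical ideas. These are the encoding of Post's problem by matrices \cite{Pat}, \cite{Paz}, the passage from integer matrices to stochastic ones \cite{Tur}, and the rank-one restart of Blondel and Tsitsiklis \cite{BT}. The work specific to scheduling is to make a maximal scheduler carry out these matrix products, and to prove that no maximal scheduler can do worse. The unstable runs block a link by staggering the transmissions of its neighbors, as in \cite{CKLS}, and pass a growing backlog around a cycle, as in \cite{RS}.

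An instance $\mathcal{P}$ of Post's correspondence problem is a list of $n$ pairs of nonempty strings over $\{1,2\}$. A solution is a nonempty sequence $w=(w_1,\ldots,w_p)$ of indices such that concatenating the first strings of these pairs gives the same result as concatenating the second strings. No algorithm decides whether a given instance has a solution \cite{Post}.

\begin{Lemma}\label{lem:post}
From $\mathcal{P}$ one can compute $16\times16$ integer matrices $M_0,\ldots,M_{n+1}$ such that a nonempty sequence $w$ over $\{1,\ldots,n\}$ is a solution if and only if
$$\one^TM_{n+1}M_{w_p}\cdots M_{w_1}M_0\one>0.$$
\end{Lemma}

\pf Read the two concatenations as integers $\alpha,\beta$ in base $3$. They are equal as strings if and only if $1-(\alpha-\beta)^2>0$. Appending pair $a$ acts on $(1,\alpha,\beta)$ by an integer matrix. Its Kronecker square $M_a$ acts on the vector of the nine pairwise products of $1,\alpha,\beta$. Let $v$ be this vector for $\alpha=\beta=0$, and let $f$ be an integer vector expressing $1-(\alpha-\beta)^2$ as a linear form in the nine products. Put $M_0=\mathrm{diag}(v)$ and $M_{n+1}=\mathrm{diag}(f)$, and pad all the matrices with zeros.
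\qed

\medskip
Each of these matrices $M$ is now broken into averaging steps. A matrix whose only nonzero entry is $\pm2$ is the sum of two signed permutation matrices, which agree in that position and are opposite elsewhere. After padding with terms $I+(-I)$, one can therefore write
$$2M=\sum_{y\in\{0,1\}^r}P_{M,y},$$
where the $P_{M,y}$ are signed permutation matrices and $r\ge3$ is the same for all $M$. Let
$$X=\{+1,-1\}\times\{1,\ldots,16\}\times\{0,1\}^r,$$
regarded as a binary cube of dimension $h=r+5$. Let $B_g$ be the operator on $\mathbb{R}^X$ that averages over the $g$-th binary coordinate. Encode $\zeta\in\mathbb{R}^{16}$ by the vector $[\zeta]\in\mathbb{R}^X$ with entries
$$[\zeta](\epsilon,j,y)=1+\epsilon\zeta_j.$$
Let $\Pi_M$ be the permutation matrix that moves entry $(\epsilon,j,y)$ to position $(\epsilon\epsilon',j',y)$, where column $j$ of $P_{M,y}$ has its nonzero entry $\epsilon'$ in row $j'$. The $(\epsilon,j,y)$ entry of $\Pi_M[\zeta]$ is $1+\epsilon(P_{M,y}\zeta)_j$. Consequently, applying the $r$ matrices
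\begin{equation}\label{eq:list}
B_6\Pi_M,\ B_7,\ \ldots,\ B_h
\end{equation}
in this order takes $[\zeta]$ to $[2^{1-r}M\zeta]$. An \emph{$M$-path} is a directed path whose arcs are labeled by the list (\ref{eq:list}).

Two further matrices are needed. Write an element of $X$ as $(\pm,\xi)$, and let $\bar\xi$ be $\xi$ with its last bit changed. Define $G$ and $R$ by
\begin{align*}
(Gz)(+,\xi)&=\tfrac23\big(z(+,\xi)+z(+,\bar\xi)+z(-,\xi)\big),\\
(Gz)(-,\xi)&=0,\\
(Rz)(+,\xi)&=\tfrac12\big(z(+,\xi)+z(+,\bar\xi)\big),\\
(Rz)(-,\xi)&=\tfrac12\big(z(+,\xi)+z(-,\xi)\big).
\end{align*}
The \emph{control digraph} $\Gamma$ has vertices $v_0,\ldots,v_4$, joined by the following paths, all with new internal vertices:
\begin{itemize}
\item one arc from $v_0$ to $v_1$, labeled $G$;
\item an $M_0$-path from $v_1$ to $v_2$;
\item for $1\le a\le n$, an $M_a$-path from $v_2$ to $v_3$ and a closed $M_a$-path at $v_3$;
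\item an $M_{n+1}$-path from $v_3$ to $v_4$;
\item a path from $v_4$ to $v_0$, labeled $R,B_1,\ldots,B_h$.
\end{itemize}
This digraph has no loops, and two vertices are joined by at most one arc, counting both directions. Let $A_e$ be the label of arc $e$. For a walk $P$, let $A_P$ be the product of its labels, with later arcs on the left. Every label is nonnegative, with row sums at most $2$ and column sums at most $3/2$. All labels except $G$ are row stochastic, and all except $G$ and $R$ are doubly stochastic. A \emph{tour} is a walk from $v_0$ that ends at its first return to $v_0$.

\begin{Lemma}\label{lem:control}
\begin{enumerate}
\item[(a)] If $\mathcal{P}$ has a solution, then some tour takes $\one$ to $(1+\kappa)\one$ with $\kappa>0$, and all the intermediate vectors lie in $[0,2]^X$.
\item[(b)] If $\mathcal{P}$ has no solution, then there are nonempty compact sets $\Phi_m\subseteq[\frac14,2]^X$, one for each vertex $m$ of $\Gamma$, with the following property. For every arc $e=(m,m')$ and every $\phi\in\Phi_{m'}$, some $\tilde\phi\in\Phi_m$ satisfies
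$$\tfrac14\one\le A_e^T\phi\le\tilde\phi.$$
\end{enumerate}
\end{Lemma}

\pf Let $\rho=R^T\one$. Its entries are $3/2$ at $(+,\xi)$ and $1/2$ at $(-,\xi)$. The product along the path from $v_4$ to $v_0$ is $\one\rho^T/|X|$.

Tours correspond to nonempty sequences $w$. Since $G\one=[\one]$ and the later labels are row stochastic, all vectors obtained from $\one$ along a tour lie in $[0,2]^X$. The vector at $v_4$ is $[\zeta]$, where $\zeta$ is a positive multiple of $M_{n+1}M_{w_p}\cdots M_{w_1}M_0\one$ and $|\zeta_j|\le1$ for all $j$. The tour ends with $(1+\kappa_w)\one$, where
$$1+\kappa_w=\frac{\rho^T[\zeta]}{|X|}=1+\frac1{32}\sum_j\zeta_j.$$
Thus $|\kappa_w|\le1/2$, and by Lemma~\ref{lem:post}, $\kappa_w>0$ exactly when $w$ is a solution. This proves (a).

For (b), let $\Phi_m$ be the closure of the set of vectors $A_P^T\rho$, where $P$ runs over the walks from $m$ that end at their first visit to $v_4$. In particular $\Phi_{v_4}=\{\rho\}$. Such a walk does not use $R$, and uses $G$ at most once. The column sums of $G$ are $2/3$ and $4/3$, so $\Phi_m\subseteq[\frac13,2]^X$.

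Let $e=(m,m')$. If $m\ne v_4$, then $A_e^T\Phi_{m'}\subseteq\Phi_m$, as required. If $m=v_4$ and $P$ is one of the walks defining $\Phi_{m'}$, then $A_PA_e=[\zeta]\rho^T/|X|$, where $\zeta$ belongs to some sequence $w$ as above. Hence $A_e^TA_P^T\rho=(1+\kappa_w)\rho$. As $w$ is not a solution, this vector lies between $\rho/2\ge\frac14\one$ and $\rho$. These bounds pass to the closure.
\qed

\medskip
A \emph{cell} is a pair $i=(m,x)$, with $m$ a vertex of $\Gamma$ and $x\in X$. The cells with a given $m$ form the \emph{bank} $m$. Write $(m,x)\to(m',x')$ if $e=(m,m')$ is an arc and $A_e(x',x)>0$. Put $k_i=2$ for the cells $(v_1,(+,\xi))$, and $k_i=1$ for all other cells. If the arc $e$ enters the bank of $i$, then the nonzero entries in the row of $A_e$ belonging to $i$ equal $k_i/(k_i+1)$. There are at most two of them if $k_i=1$, and exactly three if $k_i=2$.

Let $\nu$ be the number of cells and $s$ the number of arcs, and identify the arcs with the elements of $\mathbb{Z}_s$. Set
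\begin{equation}\label{eq:param}
K=144\nu^2,\qquad c=K+3\nu,\qquad f_i=c-K-(k_i+1)-\sum_{j\to i}k_j.
\end{equation}
Note that $f_i\ge3\nu-3-2(\nu-1)\ge0$.

\begin{Definition}\label{def:H}
A \emph{unit} is a set of $s$ red and $s$ blue links, each color being indexed by $\mathbb{Z}_s$. A \emph{pair} consists of a red and a blue link of one unit, and its \emph{type} is the blue index minus the red index. The links of $H=H(\mathcal{P})$ are partitioned into the following units: $k_i$ \emph{storage} units and $f_i$ \emph{source} units for each cell $i$, one \emph{helper} unit for each storage unit, and $K$ \emph{pool} units. Pairs \emph{target} storage units as follows.
\begin{itemize}
\item A pair in a storage unit of cell $j$ targets the other storage unit of $j$, if there is one, and the storage units of all cells $i$ with $j\to i$.
\item A pair in a source unit of cell $i$ targets the storage units of $i$.
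\item A pair of type $e=(m,m')$ in a pool unit targets all storage units in banks $m$ and $m'$.
\end{itemize}
The hyperedges are the following triples:
\begin{enumerate}
\item[(E1)] three links of one unit;
\item[(E2)] two links of a storage unit and one link of its helper, not all of the same color;
\item[(E3)] a pair together with one link of a unit that it targets.
\end{enumerate}
\end{Definition}

\noindent\emph{Remarks:} A vector in $\mathbb{R}^X$ will be represented by the backlogs in one bank. While cell $j$ drains, it can silence the cells $i$ with $j\to i$, which then accumulate packets. The number $f_i$ of sources is chosen so that this transfer is multiplication by $A_e$. A bank can keep its backlog only with the help of most of the pool. This prevents the scheduler from following two arcs at once.

\begin{Lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Every vector in $P_I$ has total at most $2$ on each unit, and $s^{-1}\one\in P_I$.
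\item[(b)] Suppose an independent set $J$ is disjoint from a unit $u$ and blocks a link of $u$. Then either $u$ is a storage unit and $J$ contains a pair targeting $u$, or $u$ is a helper and $J$ contains two links of its storage unit.
\end{enumerate}
\end{Lemma}

\pf The first assertion follows from (E1). Every hyperedge of kind (E2) or (E3) has both colors. So choosing a color at random, and then two random links of that color in each unit, gives an independent set. It contains each link with probability $1/s$. Part (b) lists the ways in which a hyperedge can meet a unit in exactly one link.
\qed

\section{Worst-case Performance}

Throughout this section, $H=H(\mathcal{P})$ and $c$ is given by (\ref{eq:param}). The upper bound on $\gamma(H)$ is proved first.

Suppose $\lambda\in c^{-1}P_I$, and let $q$ and $\mu_t$ be as in Lemma~\ref{lem:fluid}. For a unit $u$, put $Z_u=\frac c2\sum_{\ell\in u}q_\ell$. For a cell $i$, let $Z_i$ be the sum of $Z_u$ over its storage units. Let $Z$ be the vector of all the $Z_i$, and $Z^m\in\mathbb{R}^X$ its restriction to bank $m$. At a given time $t$, define
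\begin{align*}
x_u&=c\,\mu_t\{J:|J\cap u|=2\},\\
\pi_e&=c\sum_{u\text{ in the pool}}\mu_t\{J:J\cap u\text{ is a pair of type }e\},\\
D_m&=K-\sum_{e\text{ incident with }m}\pi_e.
\end{align*}

\begin{Lemma}\label{lem:drift}
For every source or pool unit $u$, $Z_u$ is identically zero. At almost every time, $\sum_e\pi_e\le K$, $\dot Z_i\le2$ for all cells $i$, and every cell $i$ in bank $m$ with $Z_i>0$ satisfies
\begin{equation}\label{eq:drift}
\dot Z_i\le\frac{k_i}{k_i+1}\sum_{j\to i}(\dot Z_j)^--\frac{D_m}2.
\end{equation}
\end{Lemma}

\pf By Lemmas~\ref{lem:fluid}(a) and \ref{lem:basic}(a), every unit satisfies
\begin{equation}\label{eq:unit}
\dot Z_u\le1-\frac c2\sum_J\mu_t(J)\,|J\cap u|\le1-x_u.
\end{equation}
In particular $\dot Z_i\le2$. If $u$ is a source or pool unit with $Z_u>0$, then every $J$ in the support of $\mu_t$ meets $u$, by Lemmas~\ref{lem:fluid}(b) and \ref{lem:basic}(b). Then $\dot Z_u\le1-c/2<0$. Hence $Z_u$ is identically zero and $x_u\le1$. It follows that $\sum_e\pi_e\le K$ and $D_m\ge0$.

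Now let $u$ be a storage unit of $i$ with $Z_u>0$. Every $J$ in the support of $\mu_t$ meets $u$ or contains a pair targeting $u$. Apply the union bound to the units that can supply such a pair, using $x_w\le1-\dot Z_w$ for storage units. The first inequality in (\ref{eq:unit}) gives
$$2\dot Z_u\le2-c+(K-D_m)+f_i+\sum_{j\to i}(k_j-\dot Z_j)+\sum_{w\ne u}(1-\dot Z_w),$$
where $w$ runs over the other $k_i-1$ storage units of $i$. The constants cancel by (\ref{eq:param}), leaving
$$\dot Z_u+\dot Z_i\le-\sum_{j\to i}\dot Z_j-D_m.$$
Suppose exactly $k$ storage units of $i$ have $Z_u>0$. Any other storage unit of $i$ has derivative zero, so summing over these $k$ units yields
$$\dot Z_i\le\frac k{k+1}\Big(\sum_{j\to i}(\dot Z_j)^--D_m\Big).$$
Since $1\le k\le k_i$, this implies (\ref{eq:drift}).
\qed

\begin{Theorem}\label{thm:upper}
If $\mathcal{P}$ has no solution, then $c^{-1}P_I\subseteq\Lambda(H)$.
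\end{Theorem}

\pf Suppose some $\lambda\in c^{-1}P_I$ is not in $\Lambda(H)$, and use the notation above. It will be shown that $q$ is identically zero, contrary to $q(1)\ne0$.

Take the sets $\Phi_m$ from Lemma~\ref{lem:control}(b). For an arc $e=(m,m')$ and $\phi\in\Phi_{m'}$, let $\psi_{e,\phi}$ be the weighting of the cells that equals $A_e^T\phi$ on bank $m$, $\phi$ on bank $m'$, and $1/6$ elsewhere. All weights lie in $[\frac16,2]$. Define
$$V(t)=\max_{e,\phi}\ \psi_{e,\phi}\cdot Z(t).$$
This function is Lipschitz, and $V(0)=0$. Fix a time in $(0,1)$ at which $V$ and $q$ are differentiable and Lemma~\ref{lem:drift} applies, and let $\psi$ attain the maximum. The nonnegative function $V-\psi\cdot Z$ vanishes at this time, so $\dot V=\psi\cdot\dot Z$. We show that $\dot V\le0$.

If some cell has $\dot Z_j\le-24\nu$, then $\dot V\le4\nu-24\nu/6=0$. Assume therefore that $\dot Z_j>-24\nu$ for all $j$. Call a bank $m$ \emph{occupied} if $Z^m\ne0$. For a cell $i$ of such a bank with $Z_i>0$, inequality (\ref{eq:drift}) gives
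$$-24\nu<24\nu(\nu-1)-D_m/2,$$
whence $D_m<48\nu^2=K/3$. So the arcs incident with an occupied bank have total $\pi$-weight greater than $2K/3$. Each arc has two ends and $\sum_e\pi_e\le K$. It follows that at most two banks are occupied, and that two occupied banks are adjacent in $\Gamma$.

Cells with $Z_j=0$ have derivative zero. If at most one bank is occupied, then (\ref{eq:drift}) gives $\dot Z\le0$, because $\Gamma$ has no loops. Otherwise the occupied banks are the ends of an arc $e=(m,m')$. No other arc joins them, so (\ref{eq:drift}) gives
$$\dot Z^m\le0,\qquad \dot Z^{m'}\le-A_e\dot Z^m.$$
(For cells with $Z_i=0$ these inequalities are immediate.) Thus
$$\dot V\le(\psi^m-A_e^T\psi^{m'})\cdot\dot Z^m,$$
and it suffices to prove that $\psi^m\ge A_e^T\psi^{m'}$. Write $\psi=\psi_{e',\phi}$. There are three cases.
\begin{itemize}
\item If $e'=e$, then $\psi^m=A_e^T\psi^{m'}$.
\item If $e'\ne e$ is incident with $m$, then it is not incident with $m'$. Hence $A_e^T\psi^{m'}=\frac16A_e^T\one\le\frac14\one\le\psi^m$.
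\item If $e'$ is not incident with $m$, then $\psi^m=\frac16\one$. Whether $m'$ is the head of $e'$, its tail or neither, Lemma~\ref{lem:control}(b) gives $\psi^{m'}\le\tilde\phi$ for some $\tilde\phi\in\Phi_{m'}$. The weighting $\psi_{e,\tilde\phi}$ is at least $\psi$ on bank $m'$ and at least $1/4$ on bank $m$. Since $Z^m\ne0$, this contradicts the choice of $\psi$.
\end{itemize}

Hence $V$ is identically zero, and so is $Z_u$ for every storage unit $u$. Then $x_u\le1$ by (\ref{eq:unit}). If the helper $w$ of $u$ has $Z_w>0$, then every $J$ in the support of $\mu_t$ meets $w$ or contains two links of $u$. This gives $\dot Z_w\le1-(c-1)/2<0$, so $Z_w$ is also identically zero. Source and pool units were treated in Lemma~\ref{lem:drift}.
\qed

\medskip
For the lower bound, explicit runs are constructed. A \emph{block} consists of $2s$ consecutive slots, and a \emph{frame} consists of $c$ blocks. The \emph{level} of cell $i$ is $k_i/2$ times the length of the shortest queue in its storage units. The next lemma shows that the transfer permitted by (\ref{eq:drift}) can be achieved exactly.

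\begin{Lemma}\label{lem:frame}
Let $e=(m,m')$ be an arc, and let $S$ be a set of cells of bank $m$, each of level at least $1$. If $A_e=G$, assume that $S$ is the whole bank. Then there are arrivals and maximal schedules for one frame such that every link receives exactly two packets, the level of each cell in $S$ falls by $1$, and the vector of levels of bank $m'$ rises by $A_e\one_S$.
\end{Lemma}

\pf A set of links is first \emph{planned} for each slot, using three kinds of activity that last one block each.
\begin{itemize}
\item When a cell $j$ \emph{fires}, one pair from its storage units is planned in each slot, so that each of their links is used $2/k_j$ times.
\item When a source or pool unit \emph{fires}, one of its pairs of type $e$ is planned in each slot, so that each of its links is used twice.
\item When a cell with one storage unit is \emph{throttled}, each slot has one link of that unit and one link of the opposite color from its helper. Each link of the two units is used once.
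\end{itemize}

Assign one block to each pool unit, $k_j+1$ blocks to each cell $j\in S$, and $k_j$ blocks to every other cell $j$ outside bank $m'$. At most $K+3\nu=c$ blocks are needed, so they can all be distinct. Each of these units and cells fires in its assigned blocks.

Call the cells in $S$ and in bank $m'$ \emph{controlled}. A block is \emph{covered} for a controlled cell $i$ if it is assigned to the pool, to $i$, or to a cell $j\to i$. No such $j$ lies in bank $m'$, and if $i\in S$ then no such $j$ lies in bank $m$. By (\ref{eq:param}), the number of uncovered blocks is therefore
$$
\begin{cases}
f_i,&\text{if }i\in S,\\
f_i+k_i+1-\alpha_i,&\text{if $i$ is in bank $m'$},
\end{cases}
$$
where $\alpha_i=|\{j\in S:j\to i\}|\le k_i+1$. Let the $f_i$ sources of $i$ fire in distinct uncovered blocks, and throttle $i$ in the uncovered blocks that remain. Blocks remain only if $k_i=1$, since a cell of bank $m'$ with $k_i=2$ has $\alpha_i=3$. Nothing else is planned.

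Each planned set is independent. It has at most two links in each unit, which excludes (E1). A helper link is planned only when its storage unit has a single planned link, which excludes (E2). While a cell fires, no other cell, no pool unit and none of its own sources fires, and only one of its storage units is used in each slot. While a cell is throttled, the block is uncovered and its sources do not fire. This excludes (E3).

Each storage link of a controlled cell receives its two packets in the first slot. Every other link is planned at most twice. It receives a packet in each slot in which it is planned, and the rest of its two packets in the first slot. In each slot, extend the planned set arbitrarily to a maximal independent set of backlogged links.

The extension never uses a storage link of a controlled cell. Indeed, in every slot its unit is targeted by a planned pair, or contains a planned pair, or is throttled. Further links of the unit are then blocked by (E3), (E1) or (E2), respectively. So each storage link of a cell $j\in S$ sends exactly $2+2/k_j$ packets. These are available, and the level falls by $1$. If $i$ is in bank $m'$ and $k_i=1$, each storage link sends $2-\alpha_i$ packets, and the level rises by $\alpha_i/2$. If $k_i=2$, nothing is sent, and the level rises by $2=\frac23\alpha_i$. These increments are the entries of $A_e\one_S$.
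\qed

\begin{Theorem}\label{thm:lower}
For every $\mathcal{P}$, $\gamma(H)\ge c$. If $\mathcal{P}$ has a solution, then $(sc)^{-1}\one\notin\Lambda(H)$, and $(sc')^{-1}\one\notin\Lambda(H)$ for some $c'>c$. In that case $\gamma(H)>c$.
\end{Theorem}

\pf Repeat the frame of Lemma~\ref{lem:frame} with $S=\emptyset$, for an arc $e=(m,m')$ not labeled $G$. A fixed cell $i$ of bank $m'$ is throttled in two blocks per frame. In every $T$-th frame, delete one of these two blocks and move its arrivals to the start of the shortened frame. The remaining planned links still have their packets, and each storage link of $i$ now gains one packet every $T$ frames. This is an unstable run with rate $(s(c-1/T))^{-1}\one$. By Lemma~\ref{lem:basic}(a), $\gamma(H)\ge c-1/T$ for every positive integer $T$.

Now suppose $\mathcal{P}$ has a solution. Take the tour of Lemma~\ref{lem:control}(a), and let $d$ be its number of arcs. Fix an integer $T\ge24\cdot2^d/\kappa$. The run will consist of frames from Lemma~\ref{lem:frame}, with one \emph{extra slot} appended to every $T$-th frame. An extra slot has no arrivals and an arbitrary maximal schedule, so it lowers each level by at most $1$. Every link has rate
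$$\frac{2T}{2scT+1}=\frac1{sc'},\qquad\text{where }c'=c+\frac1{2sT}.$$

Let $Y\ge20\cdot2^d/\kappa$ and $p=\lceil2Y/T\rceil$. Consider an arc $e=(m,m')$. Suppose the levels of bank $m$ are at least $z$, where $z\le2Y\one$ is a real vector that is constant if $A_e=G$. Put $b_x=\max\{0,\lfloor z_x\rfloor-p\}$. Run $\max_xb_x$ frames for the arc $e$, using $S=\{(m,x):b_x\ge a\}$ in the $a$-th frame. There are at most $2Y$ frames and hence at most $p$ extra slots. So every cell of $S$ has level at least $1$ whenever it is used. At the end, the levels of bank $m'$ are at least
$$A_eb-p\one\ge A_ez-(3p+2)\one,$$
because $b\ge z-(p+1)\one$ and the row sums of $A_e$ are at most $2$.

Suppose all levels of bank $v_0$ are at least $Y$, and apply this step to the arcs of the tour in order. Only the first arc is labeled $G$, and for it one takes $z=Y\one$. Let $z_a\in[0,2]^X$ be the image of $\one$ under the first $a$ arcs. By induction on $a$, the bank reached after $a$ arcs has levels at least
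$$Yz_a-(2^a-1)(3p+2)\one.$$
The choices of $T$ and $Y$ give
$$2^d(3p+2)\le2^d(6Y/T+5)\le\kappa Y/2.$$
So after at most $2dY$ frames, all levels of bank $v_0$ are at least $(1+\kappa/2)Y$.

Start with a sufficiently large backlog in bank $v_0$, and repeat the tour with $Y$ multiplied by $1+\kappa/2$ each time. When a tour ends, the total time elapsed is at most a constant times the current value of $Y$. Hence the run is unstable, and $\gamma(H)\ge c'$. The same construction without the extra slots gives an unstable run with rate $(sc)^{-1}\one$.
\qed

\begin{Theorem}\label{thm:main}
From an instance $\mathcal{P}$ of Post's correspondence problem one can compute a $3$-uniform hypergraph $H$ and an integer $c$ such that $\gamma(H)=c$ if $\mathcal{P}$ has no solution, and $\gamma(H)>c$ otherwise. The following problems are undecidable for $3$-uniform conflict hypergraphs:
\begin{enumerate}
\item[(a)] given $H$ and an integer $c$, determine whether $\gamma(H)\le c$;
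\item[(b)] given $H$ and a rational vector $\lambda$ with equal entries, determine whether $\lambda\in\Lambda(H)$.
\end{enumerate}
\end{Theorem}

\pf The constructions of $\Gamma$, $H(\mathcal{P})$, $c$ and $s$ are effective. By Theorems~\ref{thm:upper} and \ref{thm:lower}, $\gamma(H)\ge c$ always holds, and each of the statements $\gamma(H)\le c$ and $(sc)^{-1}\one\in\Lambda(H)$ holds exactly when $\mathcal{P}$ has no solution.
\qed

\begin{Corollary}\label{cor:bound}
Suppose an algorithm assigns a rational number $\sigma'(H)\ge\gamma(H)$ to every $3$-uniform hypergraph $H$. Then there are infinitely many $3$-uniform hypergraphs $H$ for which $\gamma(H)$ is an integer and $\sigma'(H)>\gamma(H)$.
\end{Corollary}

\pf Otherwise the finitely many exceptions could be corrected from a table. The corrected bound would satisfy $\sigma'(H(\mathcal{P}))=c$ exactly when $\mathcal{P}$ has no solution.
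\qed

\medskip
The construction also separates the two settings discussed in \cite[Section 3]{G1}. Call a matrix $W$ indexed by links \emph{admissible} if its entries lie in $[0,1]$, $W_{\ell\ell'}=0$ unless $\ell,\ell'$ are distinct links of a common hyperedge, and $\sum_{\ell'\in E}W_{\ell\ell'}\ge1$ whenever $\ell\in E\in\mathcal{E}$. The condition of Li and Negi is that $(I+W)\lambda\le\one$ for a \emph{symmetric} admissible $W$. For fixed demands, the greedy argument of \cite[Theorem 3]{G1} makes no use of symmetry. For queues, symmetry cannot be omitted.

\begin{Corollary}
There are a $3$-uniform hypergraph $H$, an admissible matrix $W$ and a positive vector $\lambda\notin\Lambda(H)$ such that every entry of $(I+W)\lambda$ is less than $1$.
\end{Corollary}

\pf Take an instance with a solution, and $\lambda=(sc')^{-1}\one$ from Theorem~\ref{thm:lower}. For distinct links, let $W_{\ell\ell'}=1$ if they lie in one unit, and $W_{\ell\ell'}=1/2$ if some hyperedge containing both meets the unit of $\ell$ only in $\ell$. Let all other entries be zero. This matrix is admissible. By (\ref{eq:param}), a storage unit of cell $i$ is targeted from $K+f_i+\sum_{j\to i}k_j+k_i-1=c-2$ units. So in every row the entries $1/2$ lie in at most $c-2$ units. Each unit has total rate $2/c'$, whence $(I+W)\lambda\le(c/c')\one$.
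\qed

\section{Concluding Remarks}

The interference degree gives the exact worst-case factor of a local admission test on every hypergraph, and the exact worst-case factor of maximal scheduling on every graph. It was shown that the second statement has no effective extension to $3$-uniform hypergraphs, whatever rational invariant is put in place of the interference degree.

The result concerns exact values, with the threshold $c$ as part of the input. The gap $c'-c$ obtained above depends on the length of a solution, so the proof does not rule out approximating $\gamma(H)$. The worst case includes both the arrival pattern and the choices of the scheduler, and the hypergraphs are not claimed to arise from stations in the plane. Whether the problem remains undecidable for independent Bernoulli arrivals, or for the geometric hypergraphs of \cite{G2}, is not settled here.

\end{document}
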